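\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ps}[2]{\langle #1, #2 \rangle}
\newcommand{\ttheta}{\tilde{\theta}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{A Short Proof of the Maximum Entropy Principle for Macrocanonical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Maximum Entropy Principle}
\institute{}
\maketitle

\begin{abstract}
In this note we revisit the maximum entropy principle for real-valued images.
De Bortoli, Desolneux, Galerne and Leclaire proved that, under an integrability
condition and a half-space condition, the macrocanonical model is a Gibbs measure
whose parameter minimizes the partition function. We obtain their theorem from one
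application of Fatou's lemma and one monotone limit. The continuity, convexity,
coercivity and gradient of the partition function are not needed, and no result on
exponential families or relative entropy is invoked. The same proof covers quadratic
features and non-integrable reference functions.
\end{abstract}

\section{Introduction}

A parametric texture model should produce images which share some features with an
exemplar and are otherwise as random as possible. Following Jaynes \cite{jaynes},
Zhu et al.\ \cite{zhu} express this requirement by maximizing the entropy while
prescribing the expectation of the features. Bruna and Mallat \cite{bruna} call the
resulting models macrocanonical. In \cite[Theorem~1]{source} De Bortoli et al.\ give
two conditions under which such a model exists for real-valued images and is a Gibbs
measure, whose parameter minimizes the partition function $Z$. A version for general
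reference measures is given in \cite[Proposition~5]{sequel}.

Results of this type have a long history. In information theory they describe the
$I$-projections of Csisz\'ar \cite{csiszar}. In statistics they give the existence of
maximum likelihood estimators in exponential families, see
\cite[Chapter~9]{barndorff}, \cite[Chapter~3]{brown} and
\cite[Theorem~2.3.1]{bickel}. In mathematical finance Rogers \cite{rogers} builds a
martingale measure by minimizing a Laplace transform, and F\"ollmer and Schied
\cite[Corollary~3.25]{follmer} obtain in this way the one of minimal relative entropy.
Recently Dymetman \cite{dymetman} organized much of the theory around a single
Kullback--Leibler identity; he proves the existence of the parameter on countable
spaces and refers to \cite{brown} for the general case. The proofs which go through
$Z$ usually begin with a study of its regularity and of its behavior at infinity.

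Our contribution is a proof in which this study is no longer needed. We keep the
classical choice of the parameter and check directly the three assertions of the
theorem: the minimum is attained, the constraints hold and the entropy is maximal.
After fixing the notation in Section~\ref{sec:models} we give the whole proof in
Section~\ref{sec:principle}. In Section~\ref{sec:examples} we apply it to features
which the assumptions of \cite{source} exclude. We compare it with earlier proofs, and
indicate what it borrows from them, in Section~\ref{sec:comparison}. Its limits are
discussed in Section~\ref{sec:perspectives}.

\section{Maximum entropy models}

\subsection{Macrocanonical models}
\label{sec:models}

We use the setting of \cite{source}. Fix an exemplar $x_0 \in \R^d$, measurable
statistics $f : \R^d \to \R^p$ and a reference function $J : \R^d \to (0,+\infty)$,
integrable for the Lebesgue measure $\lambda$. We write
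$\Pi(\psi) = \int \psi \,\rmd\Pi$. The $J$-entropy of a probability distribution $\Pi$
on $\R^d$ is
\begin{equation*}
  H_J(\Pi) = \Pi\big(\log(J/q)\big) \in [-\infty,+\infty)
\end{equation*}
if $\Pi$ has a density $q$ with respect to $\lambda$, and $H_J(\Pi) = -\infty$ if it
has none.

\begin{definition}
  A probability distribution $\Pi$ is \emph{admissible} if $f$ is $\Pi$-integrable and
  $\Pi(f) = f(x_0)$. A \emph{macrocanonical model} is an admissible distribution which
  maximizes $H_J$ among admissible distributions.
\end{definition}

Set $g = f - f(x_0)$. For $\theta \in \R^p$ the partition function and, when it is
finite, the density $q_\theta$ of the Gibbs measure $\Pi_\theta$ are
\begin{equation*}
  Z(\theta) = \int_{\R^d} \rme^{-\ps{\theta}{g}} J \,\rmd\lambda \in (0,+\infty]
  \qquad \text{and} \qquad
  q_\theta = \frac{\rme^{-\ps{\theta}{g}} J}{Z(\theta)} \; .
\end{equation*}

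\subsection{The maximum entropy principle}
\label{sec:principle}

The following statement is \cite[Theorem~1]{source}. There the second condition is
written for all $\theta$. Since the set it involves is empty for $\theta = 0$, it has
to be read for $\theta \neq 0$, as in \cite[Proposition~5]{sequel}.

\begin{theorem}[Maximum entropy principle]
  \label{thm:maxent}
  Suppose that every $\theta \in \R^p \setminus \{0\}$ satisfies
  \begin{gather}
    \int_{\R^d} \rme^{\|\theta\| \|f(x)\|} J(x) \,\rmd\lambda(x) < +\infty \; ,
    \label{eq:integrability} \\
    \lambda\big(\{ x \in \R^d, \ \ps{\theta}{f(x)} < \ps{\theta}{f(x_0)} \}\big) > 0 \; .
    \label{eq:halfspace}
  \end{gather}
  Then $\log Z$ attains its minimum over $\R^p$ at some $\ttheta$, and $\Pi_{\ttheta}$
  is a macrocanonical model.
\end{theorem}

\begin{proof}
  For $s \in \R$ the ratio $(\rme^{ts}-1)/t$ is the slope of a chord of the convex
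  function $t \mapsto \rme^{ts}$, so it decreases to $s$ as $t$ decreases to $0$.
  Hence, for any probability distribution $Q$ and any real measurable $\psi$ with
  $Q(\rme^{\psi}) < +\infty$, monotone convergence gives
  \begin{equation}
    \label{eq:identity}
    Q(\psi) = \inf_{0 < t \leq 1} \frac{Q(\rme^{t\psi}) - 1}{t}
    \in [-\infty,+\infty) \; .
  \end{equation}

  \smallskip\noindent\emph{The minimum is attained.}
  By \eqref{eq:integrability} and the integrability of $J$, $Z$ is finite on $\R^p$.
  Choose $r_n \geq 0$ and unit vectors $u_n$ with $Z(r_n u_n) \to \inf Z$. Passing to a
  subsequence, $r_n \to r \in [0,+\infty]$ and $u_n \to u$ with $\|u\| = 1$. By Fatou's
  lemma,
  \begin{equation}
    \label{eq:fatou}
    \int_{\R^d} \Big( \liminf_{n \to +\infty} \rme^{-r_n \ps{u_n}{g}} \Big) J \,\rmd\lambda
    \leq \inf Z < +\infty \; .
  \end{equation}
  If $r = +\infty$, the integrand is infinite on $\{\ps{u}{g} < 0\}$, which has positive
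  measure by \eqref{eq:halfspace}. So $r$ is finite, and \eqref{eq:fatou} reads
  $Z(ru) \leq \inf Z$. We take $\ttheta = ru$.

  \smallskip\noindent\emph{The constraints hold.}
  For $v \in \R^p$ and $0 < t \leq 1$, minimality gives
  \begin{equation}
    \label{eq:ratio}
    \Pi_{\ttheta}\big(\rme^{t \ps{v}{g}}\big) = Z(\ttheta - tv) / Z(\ttheta)
    \in [1,+\infty) \; .
  \end{equation}
  By \eqref{eq:identity}, $0 \leq \Pi_{\ttheta}(\ps{v}{g}) < +\infty$. This holds for
  every $v$, and thus also for $-v$. Therefore $g$ is $\Pi_{\ttheta}$-integrable with
  mean zero, that is, $\Pi_{\ttheta}$ is admissible.

  \smallskip\noindent\emph{The entropy is maximal.}
  Let $\Pi$ be admissible. We may assume that it has a density $q$, since otherwise
  $H_J(\Pi) = -\infty$. The function $\psi = \log(q_{\ttheta}/q)$ is finite
  $\Pi$-almost everywhere and $\Pi(\rme^{\psi}) = \Pi_{\ttheta}(\{q > 0\}) \leq 1$, so
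  $\Pi(\psi) \leq 0$ by \eqref{eq:identity} with $t = 1$. Integrating
  $\log(J/q) = \psi + \ps{\ttheta}{g} + \log Z(\ttheta)$ against $\Pi$ we get
  \begin{equation}
    \label{eq:entropy}
    H_J(\Pi) = \Pi(\psi) + \log Z(\ttheta) \leq \log Z(\ttheta) \; .
  \end{equation}
  Equality holds for $\Pi = \Pi_{\ttheta}$, because then $\psi = 0$. \qed
\end{proof}

\subsection{Some further features}
\label{sec:examples}

Condition \eqref{eq:integrability} rules out quadratic features with a Gaussian
reference. It also rules out the reference $J = 1$, which corresponds to the usual
differential entropy. It is classical that such a condition can be replaced by the
openness of the domain of $Z$, see \cite{csiszar,barndorff,bickel}. Our proof gives
this extension with no separate study of the boundary of the domain.

\begin{proposition}[Maximum entropy on an open domain]
  \label{prop:open}
  Let $J : \R^d \to (0,+\infty)$ be measurable, not necessarily integrable. Suppose that
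  $D = \{\theta \in \R^p, \ Z(\theta) < +\infty\}$ is open and non-empty, and that
  \eqref{eq:halfspace} holds for every $\theta \neq 0$. Then $H_J$ is well defined on
  admissible distributions, with values in $[-\infty,+\infty)$, and the conclusions of
  Theorem~\ref{thm:maxent} hold.
\end{proposition}

\begin{proof}
  The first step only uses $\inf Z < +\infty$, and yields a minimizer $\ttheta \in D$.
  Since $D$ is open, \eqref{eq:ratio} holds for all $v$ in a ball centered at $0$, which
  is enough for the second step. The third step is unchanged. It writes $\log(J/q)$ as
  the sum of a $\Pi$-integrable function and of $\psi$, whose positive part is
  $\Pi$-integrable, so $H_J(\Pi)$ is well defined. \qed
\end{proof}

\paragraph{A quadratic feature.}
Take $f(x) = \|x\|^2$, $x_0 \neq 0$ and $J(x) = \exp(-\varepsilon \|x\|^2)$ with
$\varepsilon \geq 0$. Condition \eqref{eq:integrability} fails. However
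$D = (-\varepsilon,+\infty)$, and \eqref{eq:halfspace} holds because both
$\{\|x\| < \|x_0\|\}$ and $\{\|x\| > \|x_0\|\}$ have positive measure.
Proposition~\ref{prop:open} recovers the fact that the macrocanonical model is the
centered Gaussian white noise of variance $\|x_0\|^2/d$.

\section{Comparison with existing proofs}
\label{sec:comparison}

\paragraph{The original proof.}
In \cite{source} the authors differentiate $\log Z$ twice under the integral sign and
deduce its convexity from its Hessian. They show that it tends to infinity along each
ray, and pass from rays to coercivity by a further argument based on convexity and
continuity. They then obtain a minimizer, at which the gradient vanishes, and conclude
with the non-negativity of the Kullback--Leibler divergence.

\paragraph{The shortest earlier route.}
Convexity was already known to be avoidable. The shortest earlier proof we know is that
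of Bickel and Doksum \cite[Theorem~2.3.1]{bickel}, followed by Gibbs' inequality. Once
the results it quotes are included, it consists of four arguments:
\begin{enumerate}
\item a domination estimate and a differentiation under the integral sign, which give
  the continuity of $Z$, the $\Pi_\theta$-integrability of $g$ and the formula
  $\nabla \log Z(\theta) = -\Pi_\theta(g)$;
\item a compactness argument on the sphere, which gives coercivity;
\item a second compactness argument, by which a continuous coercive function attains
  its minimum;
\item Gibbs' inequality.
\end{enumerate}
In Section~\ref{sec:principle} the single inequality \eqref{eq:fatou} replaces items 2
and 3 together with the continuity of $Z$. It is applied to the minimizing sequence
itself, so the line which excludes $r = +\infty$ also says that the limit is a
minimizer. The identity \eqref{eq:identity} replaces the rest of item 1 as $t \to 0$,
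and gives item 4 at $t = 1$. No dominating function has to be constructed, and the
integrability of $g$ is obtained along with the value of its mean. Thus four arguments
are reduced to two, and compactness is used once.

\paragraph{Borrowed ideas.}
None of the tools is new, and we only claim the shorter arrangement. Minimizing $Z$ in
order to meet the constraints is the method of
\cite{barndorff,brown,rogers,source}, and \eqref{eq:entropy} is the classical
computation of Gibbs, which also ends the proof in \cite{source}. Splitting a sequence
of parameters into lengths and directions is done in \cite{bickel} and in
\cite{source}, in both cases to prove coercivity. Fatou's lemma is the usual way of
proving that $Z$ is lower semicontinuous; in \cite{dostoglou} it controls a partition
function at the boundary of its domain, next to a separate bound at infinity. In their
treatment of utility maximization, F\"ollmer and Schied \cite[Chapter~3]{follmer}
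combine Fatou's lemma with an existence lemma for concave functions, and derive the
first-order condition from monotone difference quotients. Our second step is an
instance of this last device. Identity \eqref{eq:identity} is a one-sided derivative
in the scalar $t$, and is a form of the fact that power means decrease to the geometric
mean \cite[Chapter~VI]{hardy}. Our accounts of the proofs in
\cite{barndorff,bickel,brown,follmer,hardy,rogers} are from memory and have not been
checked against the printed texts.

\section{Perspectives}
\label{sec:perspectives}

The proof locates the role of each assumption: the half-space condition only serves to
exclude $r = +\infty$, and the openness of $D$ only serves to replace $v$ by $-v$.
Openness cannot simply be dropped, as a standard type of example shows. Take
$d = p = 1$, $f(x) = x$ and $J(x) = \rme^{-|x|}(1+|x|)^{-3}$. Then
\eqref{eq:halfspace} holds and $D = [-1,1]$. For $\theta \in D$ we have
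$\int |x| \rme^{-\theta x} J \,\rmd\lambda \leq 1$ and, since $J$ is even,
$\int \rme^{-\theta x} J \,\rmd\lambda \geq \int J \,\rmd\lambda$. Hence no Gibbs
measure is admissible when $x_0 > (\int J \,\rmd\lambda)^{-1}$. Finally, like the proof
in \cite{source}, ours gives no estimate of $\|\ttheta\|$. An explicit bound for neural
network features would indicate how to choose the set onto which the algorithm of
\cite{source} projects its parameters.

\end{document}
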